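\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\cco}{\overline{\mathrm{co}}\,}

\begin{document}

\title{Input-to-State Stability without Nonlinear Damping:\\
A Short Proof for an Indirect Adaptive Controller\\ with a Bounded Regressor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the tracking controller of Benosman and Xia for feedback
linearizable systems whose matched uncertainty is dominated by an unknown
parameter times a known bounded function of the state. Their main theorem
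says that the tracking error dynamics are input-to-state stable (ISS) with
respect to the parameter estimation error. We prove it from a scalar bound in
each input channel, which gives a linear differential inequality for a norm
of the tracking error. The proof completes no square and invokes no
ISS-Lyapunov theorem. It discards the nonlinear damping term of the
controller, which is therefore not needed for ISS. It gives an explicit
exponential estimate, holds along sliding motions, and also proves their
three ISS theorems for time-dependent uncertainties. Convergence of the
estimator is not addressed.
\end{abstract}

\section{Introduction}

A modular adaptive controller consists of a feedback law and a parameter
estimator that are designed separately \cite{KKK}. The separation rests on
input-to-state stability (ISS) \cite{Sontag}: whichever estimator is used, a
small estimation error must lead to a small tracking error. Benosman and Xia
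\cite{BX} gave such a feedback for linearizable systems with a matched
uncertainty satisfying $\|\Delta b(\xi)\|\le\|\Delta\|\|L(\xi)\|$, where
$\Delta$ is unknown and the regressor $L$ is known and bounded. They paired it
with an extremum seeking (ES) estimator. Their feedback adds a sign term and a
nonlinear damping term to the linearizing control, and their main theorem
\cite[Theorem 3.1]{BX} states that the error dynamics are ISS.

The proof in \cite{BX} follows the nonlinear damping method of \cite{KKK}. It
estimates the derivative of a quadratic Lyapunov function, completes a square
against the damping term, rewrites the result as a decrease condition outside
a ball, and applies the ISS-Lyapunov theorem \cite[Theorem 4.19]{Khalil}.
Benosman, Farahmand and Xia take the same steps for a controller without the
sign term \cite[Theorem 2]{BFX}. The shortest argument of this kind that we
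know is that of Cohen and Belta \cite[Theorem 1]{CB}, for linearly
parametrized systems and feedback that is locally Lipschitz away from the
origin. It ends with the comparison lemma in place of the ISS-Lyapunov theorem,
but it too completes a square against a damping term.

In this paper we show that the damping mechanism can be left out of the proof
altogether. In each input channel, the sign term opposes the uncertainty, and
it can fall short by at most $\sup\|L\|$ times the estimation error. A
weighted norm of the tracking error therefore obeys a linear differential
inequality, and one integration proves the theorem. The argument is unaffected
by the discontinuity of the sign term. This matters because the ISS-Lyapunov
theorem quoted in \cite{BX} assumes a locally Lipschitz right-hand side, which
this closed loop in general lacks.

The tools are classical. Dominating a matched uncertainty by a discontinuous
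control is the Lyapunov redesign idea of \cite{Gutman}; see also
\cite[Section 14.2]{Khalil}. Passing to the square root of a Lyapunov function
is the comparison method of \cite[Section 9.3]{Khalil}. ISS is deduced from
exponential stability in \cite[Lemma 4.6]{Khalil} for continuously
differentiable, globally Lipschitz systems, and from contraction in
\cite{DJB} for continuous ones. ISS of Lur'e differential inclusions is studied
in \cite{JLR}. Our contribution is to observe that the channelwise bound
reduces the theorems of \cite{BX} to this elementary linear situation. We use
none of these stability results as a black box.

Section~\ref{sec:pre} fixes notation and the notion of solution.
Section~\ref{sec:state} recalls the controller and proves the main theorem.
Section~\ref{sec:time} treats time-dependent uncertainties,
Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} concludes.

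\section{Preliminaries}\label{sec:pre}

For vectors, $\|\cdot\|$ is the Euclidean norm and $\|s\|_1=\sum_i|s_i|$. For
matrices, $\|\cdot\|$ may be either the spectral or the Frobenius norm. For a
symmetric matrix $P>0$ we put $\|z\|_P=(z^TPz)^{1/2}$. The function $\sign$
acts componentwise, with $\sign(0)=0$. The classes $\mathcal K$ and
$\mathcal{KL}$ are the usual ones \cite{Khalil}. All given functions are Borel
measurable, and all given signals are bounded on bounded time intervals.
Piecewise continuous signals are thus included.

The error equations below have the form
\begin{equation}\label{eq:z}
\dot z=\tilde Az+\tilde B\,\delta(t,z),\qquad t\ge0,\quad z\in\mathbb R^n,
\end{equation}
where $\tilde A,\tilde B$ are constant matrices and $\delta$ is Borel
measurable and bounded on bounded sets. Since $\delta$ may be discontinuous,
classical solutions need not exist (Section~\ref{sec:ex}). We use the standard
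convexified notion, due to Krasovskii.

\begin{definition}\label{def:sol}
A \emph{solution} of \eqref{eq:z} is a locally absolutely continuous function
$z$ such that, for almost every $t$, we have $\dot z=\tilde Az+\tilde Bd$ with
a vector $d$ that lies in the closed convex hull $\cco\delta(t,U)$ for every
neighborhood $U$ of $z(t)$.
\end{definition}

Classical solutions correspond to $d=\delta(t,z(t))$. Filippov solutions are
also included.\footnote{For each closed ball $U$ centered at $z(t)$, a
Filippov velocity lies in the compact convex set
$\tilde AU+\tilde B\,\cco\delta(t,U)$. Shrinking $U$ and using compactness
gives $d$.} We use Filippov's existence theorem \cite[\S7]{Filippov}: an
equation with a measurable, locally bounded right-hand side has a local
Filippov solution from every initial point. Consequently a solution of
\eqref{eq:z} that is bounded on a finite interval $[t_0,T)$ can be continued
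past $T$, because its derivative is bounded and so it has a limit at $T$.

\begin{definition}[\cite{Sontag,Khalil}]
Let $\delta$ depend on an input $e_\Delta(t)$. System \eqref{eq:z} is
\emph{ISS} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such
that, for every initial condition and every bounded input, solutions exist,
can be continued to $[t_0,\infty)$, and all satisfy
\[
\|z(t)\|\le\beta(\|z(t_0)\|,t-t_0)
+\gamma\Big(\sup_{t_0\le\tau\le t}\|e_\Delta(\tau)\|\Big).
\]
\end{definition}

\section{The case of state-dependent uncertainties}\label{sec:state}

The plant of \cite{BX} is
\begin{equation}\label{eq:plant}
\dot x=f(x)+\Delta f(x)+g(x)u,\qquad y=h(x),
\end{equation}
with $x\in\mathbb R^n$, $u\in\mathbb R^p$, $y\in\mathbb R^m$ and $p\ge m$. We
keep the hypotheses made there.

\begin{assumption}
On a bounded domain $X$, the maps $f,g,h$ are smooth and $\Delta f$ is $C^1$.
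\end{assumption}

\begin{assumption}
The plant has vector relative degree $(r_1,\dots,r_m)$ on $X$, with
$\sum_ir_i=n$. The linearizing coordinates are
$\xi=(y_i^{(j-1)})_{1\le i\le m,\,1\le j\le r_i}$.
\end{assumption}

\begin{assumption}
The reference outputs $y_{id}(t)$ are smooth.
\end{assumption}

\begin{assumption}
The uncertainty is matched: for some $C^1$ function $\Delta b$,
\[
(y_1^{(r_1)},\dots,y_m^{(r_m)})^T=b(\xi)+A(\xi)u+\Delta b(\xi),
\]
where $b$ and the decoupling matrix $A$ are those of the nominal plant.
\end{assumption}

\subsection{Nominal controller}

Write $A^{-1}$ for the inverse of $A$, or for a right inverse if $p>m$. The
linearizing control is
\begin{equation}\label{eq:un}
u_n=A^{-1}(\xi)\,[v_s-b(\xi)],\qquad
v_{si}=y_{id}^{(r_i)}-\sum_{j=1}^{r_i}K^i_j\,(y_i-y_{id})^{(j-1)}.
\end{equation}

\begin{assumption}
Each polynomial $\lambda^{r_i}+\sum_{j=1}^{r_i}K^i_j\lambda^{j-1}$ is Hurwitz.
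\end{assumption}

Let $\tilde A$ be the block diagonal matrix formed from the companion matrices
of these polynomials. It is Hurwitz, so there is a symmetric $P>0$ with
\begin{equation}\label{eq:lyap}
\tilde A^TP+P\tilde A=-I.
\end{equation}

\subsection{Robust controller}

The tracking error is $z=\xi-\xi_d(t)$, where $\xi_d=(y_{id}^{(j-1)})_{i,j}$.
Under the control $u=u_n+u_r$ it satisfies \eqref{eq:z} with
\[
\delta=A(\xi)u_r+\Delta b(\xi),
\]
where the $i$th column of $\tilde B\in\mathbb R^{n\times m}$ is the standard
basis vector with index $r_1+\dots+r_i$. As in \cite{BX}, suppose that there
are an unknown constant $\Delta\in\mathbb R^{m\times m}$ and a known bounded
function $L$ such that
\begin{equation}\label{eq:bound}
\|\Delta b(\xi)\|\le\|\Delta\|\,\|L(\xi)\|,\qquad \|L(\xi)\|\le M,
\end{equation}
where $M>0$. Let $\hD(t)$ be any estimate of $\Delta$, and put
$e_\Delta=\Delta-\hD$ and $s=\tilde B^TPz$. The robust control is
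\begin{equation}\label{eq:ur}
u_r=-A^{-1}(\xi)\Big[\|\hD(t)\|\,\|L(\xi)\|\sign(s)
+\kappa\|L(\xi)\|^2s\Big],\qquad\kappa\ge0.
\end{equation}
The last term is the nonlinear damping. The controller of \cite{BX} is the
case $\kappa=1$.

Since ISS is a global property, the error equation is considered on all of
$\mathbb R^n$, as it is in \cite{BX}. If $\Delta b$ and $L$ are given only on
the image of $X$, extend both by zero, which preserves \eqref{eq:bound}. The
error equation then describes the plant for as long as $x$ remains in $X$.

\subsection{The ISS theorem}

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $P$,
and set
\[
a=\frac1{2\lambda_{\max}},\qquad c=\max_{\|z\|_P=1}\|\tilde B^TPz\|_1 .
\]
For $\kappa=1$, the first assertion below is \cite[Theorem 3.1]{BX}.

\begin{theorem}\label{thm:main}
Let Assumptions 1--5 and \eqref{eq:bound} hold, and let $u=u_n+u_r$ be given
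by \eqref{eq:un} and \eqref{eq:ur} with any $\kappa\ge0$. Then the error
dynamics \eqref{eq:z} are ISS from $e_\Delta$ to $z$. Moreover, every solution
satisfies
\begin{equation}\label{eq:est}
\|z(t)\|_P\le \ee^{-a(t-t_0)}\|z(t_0)\|_P
+cM\int_{t_0}^t\ee^{-a(t-\tau)}\|e_\Delta(\tau)\|\,d\tau .
\end{equation}
\end{theorem}

\begin{proof}
In channel $i$ we have
$\delta_i=\Delta b_i-\|\hD\|\|L\|\sign(s_i)-\kappa\|L\|^2s_i$. If $s_i\ne0$,
multiplying by $\sign(s_i)$ and dropping the last term gives
$\sign(s_i)\delta_i\le(\|\Delta\|-\|\hD\|)\|L\|$. Hence
\begin{equation}\label{eq:key}
\sign(s_i)\,\delta_i\le M\|e_\Delta\|\qquad\text{wherever }s_i\neq0 .
\end{equation}
As $\sign(s_i)$ is constant near such a point, the vector $d$ of
Definition~\ref{def:sol} obeys the same bound, and so
$s^Td\le M\|e_\Delta\|\|s\|_1$. By \eqref{eq:lyap}, the locally absolutely
continuous function $\rho(t)=\|z(t)\|_P$ satisfies, almost everywhere,
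\[
\rho\dot\rho=-\tfrac12\|z\|^2+s^Td\le-a\rho^2+cM\|e_\Delta\|\rho,
\qquad\text{and so}\qquad
\dot\rho\le-a\rho+cM\|e_\Delta\| .
\]
(A zero of $\rho$ is a minimum, so $\dot\rho=0$ there and the last inequality
still holds.) Multiplying by $\ee^{at}$ and integrating gives \eqref{eq:est}.
Solutions are thus bounded on finite intervals and continue to
$[t_0,\infty)$, and \eqref{eq:est} gives ISS with
\begin{equation}\label{eq:gains}
\beta(r,t)=\sqrt{\lambda_{\max}/\lambda_{\min}}\;\ee^{-at}\,r,\qquad
\gamma(r)=\frac{cM}{a\sqrt{\lambda_{\min}}}\;r .
\end{equation}
\end{proof}

\begin{remark}
The choice $\kappa=0$ is allowed, so under the hypotheses of
\cite[Theorem 3.1]{BX} the damping term is not needed for ISS. It remains
useful for performance. The computation in \cite{BX} uses it to reach a
Lyapunov inequality that does not involve $M$, whereas the gain in
\eqref{eq:gains} is proportional to $M$.
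\end{remark}

\subsection{Consequence for ES-based estimation}

The integral in \eqref{eq:est} forgets old estimation errors. It therefore
turns a bound on the estimator into a tracking bound of the form sought in
\cite[Lemma 3.1]{BX}.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose that
$\|e_\Delta(t)\|\le\tilde\beta(\|e_\Delta(0)\|,t)+\varepsilon$ for all
$t\ge0$, where $\tilde\beta\in\mathcal{KL}$ and $\varepsilon\ge0$. Then
\[
\|z(t)\|\le\beta(\|z(0)\|,t)
+\gamma\big(\hat\beta(\|e_\Delta(0)\|,t)+\varepsilon\big),
\]
where $\beta,\gamma$ are given by \eqref{eq:gains} and
$\hat\beta(r,t)=\ee^{-at/2}\tilde\beta(r,0)+\tilde\beta(r,t/2)$ is of class
$\mathcal{KL}$.
\end{corollary}

\begin{proof}
Splitting the integral at $t/2$, as is usual for cascades, gives
$a\int_0^t\ee^{-a(t-\tau)}\|e_\Delta(\tau)\|\,d\tau
\le\hat\beta(\|e_\Delta(0)\|,t)+\varepsilon$. Insert this in \eqref{eq:est}.
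\end{proof}

For the multi-parametric ES algorithm, the assumed bound on $e_\Delta$ is
taken in \cite{BX} from \cite{Rotea}. We do not prove it, and it plays no part
in the ISS theorems.

\section{The case of time-dependent uncertainties}\label{sec:time}

Now let $\Delta f$, $\Delta b$ and $\Delta$ depend on $t$, and put
$e_\Delta(t)=\Delta(t)-\hD(t)$. Three cases are stated without proof in
\cite[Theorems 4.1--4.3]{BX}, each with $\kappa=1$.

\paragraph{Case 1: State-independent uncertainties.}
Here $\Delta b=\Delta(t)\in\mathbb R^m$ and $u_r=-A^{-1}[\hD+\kappa s]$. Put
$M=1$.

\paragraph{Case 2: State-dependent uncertainties.}
Here $\Delta b(t,\xi)$ satisfies \eqref{eq:bound} with $\Delta=\Delta(t)$, and
$u_r$ is given by \eqref{eq:ur}.

\paragraph{Case 3: A state-dependent term plus a time-dependent term.}
Here $\Delta b=\Delta(t)(Q(\xi)+\eta(t))$, where
$\Delta(t)\in\mathbb R^{m\times m}$, the known function $Q$ satisfies
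$\|Q\|\le M_Q$ with $M_Q>0$, and the unknown signal $\eta$ satisfies
$\|\eta\|\le C_1$. Extend $Q$ by zero if necessary. The control is
\[
u_r=-A^{-1}\big[\hD Q+C_1\|\hD\|\sign(s)+\kappa(\|Q\|^2+C_1^2)s\big].
\]
Put $M=M_Q+C_1$.

\begin{theorem}\label{thm:time}
Let Assumptions 1--5 hold, let $u=u_n+u_r$, and let $\kappa\ge0$. In each of
Cases 1--3, the error dynamics \eqref{eq:z} are ISS from $e_\Delta$ to $z$,
and every solution satisfies \eqref{eq:est}.
\end{theorem}

\begin{proof}
In each case $\delta$ is Borel measurable and bounded on bounded sets. The
only other property of $\delta$ used in the proof of Theorem~\ref{thm:main} is
\eqref{eq:key}, so we check it. In Case 1 it follows from
$\delta=e_\Delta-\kappa s$. In Case 2 its derivation is unchanged. In Case 3,
\[
\delta=e_\Delta Q+\Delta\eta-C_1\|\hD\|\sign(s)-\kappa(\|Q\|^2+C_1^2)s,
\]
so for $s_i\ne0$ we get
$\sign(s_i)\delta_i\le M_Q\|e_\Delta\|+C_1(\|\Delta\|-\|\hD\|)
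\le M\|e_\Delta\|$.
\end{proof}

\begin{remark}
Nothing changes if the bounded function $Q$ also depends on $t$. Case 3 with
$C_1=0$ and $\kappa=1$ then gives \cite[Theorem 2]{BFX}.
\end{remark}

\section{A scalar example}\label{sec:ex}

Take $\dot x=u+\Delta b$, $y=x$, $y_d=0$, $K^1_1=1$, $L\equiv1$ and
$\Delta=M=1$. Then $P=1/2$, $a=1$ and $c=1/\sqrt2$. The closed loop and the
estimate \eqref{eq:est} become
\[
\dot z=-(1+\kappa/2)z+\Delta b-|\hD|\sign(z),\qquad
|z(t)|\le\ee^{-t}|z(0)|+\int_0^t\ee^{-(t-\tau)}|e_\Delta(\tau)|\,d\tau .
\]

First let $\kappa=0$, $\Delta b\equiv1$ and $z(0)>0$, and let $\hD\in[0,1]$ be
constant. Then $z$ stays positive and $\dot z=-z+e_\Delta$, so the estimate
holds with equality.

Next let $\kappa=1$, $\Delta b\equiv1/2$, $\hD\equiv1$ and $z(0)=0$. The
estimate forces $z\equiv0$, while the right-hand side of the equation equals
$1/2$ at $z=0$. Thus there is no classical solution, even in the almost
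everywhere sense. The existence part of the ISS property therefore requires a
generalized notion of solution, such as Definition~\ref{def:sol}.

\section{Conclusion}\label{sec:con}

The four ISS theorems of \cite{BX} follow from the channelwise bound
\eqref{eq:key} and one integration. Because the regressors are assumed
bounded, the damping term can be discarded, and with it the completion of
squares. The resulting inequality is linear, so no ISS-Lyapunov theorem is
needed either. The estimate obtained is explicit, covers sliding motions, and
does not depend on how the parameter estimate is produced.

\end{document}
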